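# Online k-Means Against Moving Centers: Nearly Optimal Regret, and the Batch Approximation Factor in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online $k$-means clustering of non-stationary data. The algorithm outputs $k$ centers before seeing each point. It is compared with $k$ centers that are chosen in hindsight and may move over time. Let $\Phi$ be their $k$-means cost and $P$ the total distance they travel. For data in the unit ball, we obtain regret $\tilde O\big(\sqrt{\Phi\,(k+P)\log k}\big)+O\big((k+P)\log k\big)$. The hidden factor is polylogarithmic in $\Phi/(k+P)$, so the bound depends on neither the dimension nor the length of the stream. A lower bound matches the leading term up to this factor.

The same construction turns any polynomial-time batch $b$-approximation algorithm into a polynomial-time online algorithm with expected loss at most $(1+\varepsilon)b\,\Phi+\mathrm{poly}(k)(k+P)$, for fixed $\varepsilon$ and $b$. In fixed dimension, it gives expected loss $(1+\varepsilon)\Phi+O(k+P)$ in polynomial time.

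## 1 Introduction

The clusters in a long data stream seldom stay in place. Topics drift, sensors age, and groups of users appear and disappear. The best fixed clustering of such a stream can be a poor description of every part of it. An online clustering algorithm should therefore be compared with a clustering that moves with the data.

Choromanska and Monteleoni [8] approached this problem by tracking a set of batch clustering algorithms, treated as experts. Suppose the experts are $b$-approximate on a sliding window of length $W$ that includes the current point. Their algorithms then lose at most $bW$ times the optimal fixed $k$-means cost, plus regret terms. This leaves two questions.

- How closely can an online algorithm track the best *moving clustering* itself?
- Can a batch algorithm be made to track it efficiently, with its own factor $b$?

We answer both questions, and we require the centers to be output before the point arrives. Let the data have norm at most $R$. For $k$ moving centers with cost $\Phi$ and total movement $P$, write $Q=R(kR+P)$. Our bounds on the expected loss are as follows.

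| Setting | Expected loss | Result |
|---|---|---|
| Any dimension, unrestricted time | $(1+\varepsilon)\Phi+\varepsilon^{-1}\,\mathrm{polylog}(2/\varepsilon)\,Q\log 2k$ | Theorem 2 |
| The same, without tuning | $\Phi+\tilde O(\sqrt{\Phi Q\log 2k})+O(Q\log 2k)$ | Theorem 3 |
| Any dimension, polynomial time | $(1+\varepsilon)b\,\Phi+b\,(2k)^{O_\varepsilon(1)}Q$ | Theorem 5 |
| Fixed dimension $d$, polynomial time | $(1+\varepsilon)\Phi+O_{\varepsilon,d}(Q)$ | Theorem 6 |

Theorem 4 shows that with factor $1+\varepsilon$, the coefficient of $Q$ must be $\Omega(\min\{d,\log k\}/\varepsilon)$. Thus the first two rows are optimal up to the polylogarithmic factors when $d\ge\log k$.

All four bounds come from one reduction. It maintains a forecast of the comparator's loss at every location, separately at each distance scale. The forecast need not be the loss of any clustering. The batch algorithm either produces centers that match the forecast up to the factor $b$, or certifies that the forecast is too low for every clustering. In the second case we correct the forecast without incurring any loss.

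### 1.1 Related Work

Our protocol is due to Dasgupta [12]. Cohen-Addad, Guedj, Kanade and Rom [10] obtain regret $\tilde O(\sqrt T)$ against fixed centers, with polynomial factors in $k$ and $d$ and exponential running time. They also show that an efficient no-regret algorithm would give a batch approximation scheme. Gogate, Lu, Woodruff and Zhou [17] apply random projection to the same benchmark. For $k$-median, constant factors against fixed centers are achievable in polynomial time [13, 19].

Moving centers have been studied through competitive ratios. Blum and Srinivas [4] obtain ratios polynomial in $k$ for a related search problem. Coester, Huang and Mitzenmacher [9] consider algorithms that see the data first and pay for their own movement. They obtain ratio $O(k)$, and $O(\log^2k)$ for $k$-median. These ratios multiply the comparator's clustering cost, so they do not give vanishing regret.

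Bounds in terms of switches or path length are classical for experts and for convex losses [20, 21, 27], but the $k$-means loss is not convex. Tracking experts on a grid gives regret with a term of order $T^{2/3}(Pd\log T)^{1/3}$. Theorem 3 replaces this term by $\tilde O(\sqrt{TP})$ in every dimension, and by less when the data cluster well.

Several of our tools have earlier sources:

- Correcting an infeasible prediction with an approximation algorithm is the idea of Kakade, Kalai and Ligett [24]; see also [18]. Their reductions concern linear losses and fixed comparators.
- Our first forecaster combines chaining [6], experts built from mistake bounds [3, 26], and the Prod update [7].
- Our second forecaster uses random projection as in margin-based learning [1].
- Subtracting a small floor from a forecast resembles the shift used for $k$-server in [5].

The step that removes the dependence on the length of the stream is a truncation property of the $k$-means cost, Lemma 5.

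## 2 Preliminaries

The stream $x_1,\dots,x_T$ lies in the ball $\mathbb B\subset\mathbb R^d$ of radius $R$ about the origin. It is arbitrary, but fixed independently of the algorithm's random choices. The algorithm knows $k$ and $R$, but not $T$. Running times count real arithmetic operations.

**Definition 1.** The loss of a set of centers $C$ on a point $x$ is $L(x,C)=\min_{c\in C}\|x-c\|^2$. An online algorithm outputs a set $C_t$ of at most $k$ centers and then sees $x_t$. Its cumulative loss is $L_T(\mathtt{alg})=\sum_tL(x_t,C_t)$.

**Definition 2.** A *comparator* is a sequence of $k$-tuples $U_t=(u_t^1,\dots,u_t^k)$. Its *cost* and *drift* are
$$\Phi=\sum_{t}L(x_t,U_t),\qquad P=\sum_{t\ge2}\sum_{j=1}^k\|u_t^j-u_{t-1}^j\|.$$
We write $Q=R(kR+P)$.

For a finitely supported distribution $\mu$, let $\mathrm{OPT}(\mu)=\min_{|C|\le k}\mathbb E_{y\sim\mu}L(y,C)$.

**Definition 3.** A batch algorithm is *$b$-approximate* if, given a multiset with empirical distribution $\mu$, it returns a set $C$ of at most $k$ centers with $\mathbb E_{y\sim\mu}L(y,C)\le b\cdot\mathrm{OPT}(\mu)$.

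Projecting centers onto $\mathbb B$ increases neither loss nor drift, so we take all centers in $\mathbb B$. By rescaling, we assume $R=1$ from now on. Then $Q=k+P$, losses are at most 4, and $L(\cdot,C)$ is 4-Lipschitz on $\mathbb B$.

The *scales* are $r_n=2^{1-n}$ for $n\ge0$. The part of a loss $z$ that belongs to scale $r$ is
$$\psi_r(z)=\min\{z,r^2\}-\min\{z,r^2/4\}.$$
These parts telescope. The function $\psi_r$ is nondecreasing and 1-Lipschitz, with range $[0,3r^2/4]$.

**Definition 4.** A *forecaster at scale $r$* is a deterministic procedure that maintains a function $g:\mathbb B\to\mathbb R$ and updates it on *examples* $(x,\sigma)\in\mathbb B\times\{-1,+1\}$. Let $g^{(i)}$ be its function just before example $i$. It is an *$(\varepsilon,\delta,\beta)$-forecaster* if, for all examples $(x_i,\sigma_i)_{i\le N}$ and all sequences $U_1,\dots,U_N$ of drift at most $P$,
$$\sum_{i=1}^N\sigma_i\Big(g^{(i)}(x_i)-\psi_r\big(L(x_i,U_i)\big)\Big)\le\varepsilon r^2N_{\rm far}+\delta r^2N+\beta r(k+P).\tag{1}$$
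Here example $i$ is *far* if $L(x_i,U_i)>r^2/16$, and $N_{\rm far}$ is the number of far examples.

An example with $\sigma=+1$ asks for a lower forecast, and one with $\sigma=-1$ asks for a higher forecast. The forecaster never sees the comparator.

## 3 Online Clustering with Loss Forecasts

In this section, the point of round $t$ is denoted $y_t$. It belongs to a finite set $Y_t\subset\mathbb B$ that is known at the start of the round. Later we take $y_t$ to be a proxy for $x_t$.

Fix $0<\varepsilon\le1/2200$ and set
$$\kappa=\frac1{1-1100\varepsilon}\le 2,\qquad k_n=\min\{k,(1+32/r_n)^d\},\qquad\delta_n=\frac{\varepsilon}{k_n(n+1)^2}.$$
At scale $r_n$ we run an $(\varepsilon,\delta_n,\beta_n)$-forecaster, whose current function is $g_n$. In round $t$, let $\tau=\tau_t=1/t^2$. The scales *in use* are those with $r_n^2>\tau$. The combined forecast is
$$G(y)=2\tau+\sum_{n\text{ in use}}\big(g_n(y)-\delta_nr_n^2\big)_+ ,$$
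and we write $G(\mu)=\mathbb E_{y\sim\mu}G(y)$.

**Lemma 1.** Given the values of $G$ on $Y_t$ and a $b$-approximate algorithm, one can find one of the following:

(a) a list of clusterings such that a uniformly random member $C$ satisfies $\mathbb E\,L(y,C)\le b\kappa G(y)+\tau$ for all $y\in Y_t$;

(b) a distribution $\mu$ on $Y_t$ with $\mathrm{OPT}(\mu)\ge\kappa G(\mu)$.

The time, and the number and size of the batch calls, are polynomial in $b,k,d,t$ and $|Y_t|$.

> **Algorithm 1.** In round $t$:
>
> 1. Repeat at most $4t^2$ times:
>    - Apply Lemma 1 to the current $G$. In case (a), go to Step 2.
>    - In case (b), put $V=\kappa G(\mu)$. For each $y$, let $\rho(y)$ be the largest scale $r$ with $r^2\,\mu\{y':\|y'-y\|\le r/8\}\le8V$.
>    - Make a *probe*: draw $y\sim\mu$, and give $(y,-1)$ to every scale in use with $r_n\le\rho(y)$.
> 2. Output a uniformly random member $C_t$ of the list. If no list was found, output $\{0\}$.
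> 3. Observe $y_t$. Give $(y_t,+1)$ to every scale in use with $g_n(y_t)>\delta_nr_n^2$.

The term $\delta r^2N$ in (1) grows with the number of examples. For observations, it is cancelled by the shift in the definition of $G$. For probes, it is controlled by the cutoff $\rho$.

**Theorem 1.** Let $B=\sum_n\beta_nr_n$. For fixed sequences $Y_t$ and $y_t\in Y_t$, and every comparator,
$$\mathbb E\sum_tL(y_t,C_t)\le b\kappa\Big[(1+22\varepsilon)\sum_tL(y_t,U_t)+B(k+P)+6\Big].$$

Proofs not given in the text are in Appendix B.

## 4 Performance Guarantees: Regret Bounds

We first place no restriction on the running time.

**Lemma 2.** For all $\varepsilon,\delta\in(0,1/2]$ and every scale, there is an $(\varepsilon,\delta,\beta)$-forecaster with
$$\beta=O\Big(\frac{\log^2(1/\varepsilon)}{\varepsilon}\,\log\frac{k}{\varepsilon\delta}\Big).$$

**Theorem 2.** For every $\varepsilon\in(0,1]$, there is an online algorithm such that, for every stream and every comparator,
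$$\mathbb E\,L_T(\mathtt{alg})\le(1+\varepsilon)\Phi+O\Big(\frac{\log^2(2/\varepsilon)\,\log(2k/\varepsilon)}{\varepsilon}\Big)\,Q .$$
The implied constant is absolute.

*Proof.* Run Algorithm 1 with the forecasters of Lemma 2 and an exact batch algorithm, so that $b=1$. Let $Y_t$ be a finite $\tau_t$-net of $\mathbb B$, and let $y_t$ be the net point nearest to $x_t$. Replacing $x_t$ by $y_t$ changes any cumulative loss by at most $4\sum_t\tau_t\le8$.

Since $\sum_nr_n\log(n+2)$ converges, $B=O(\varepsilon^{-1}\log^2(1/\varepsilon)\log(k/\varepsilon))$. Apply Theorem 1, and divide $\varepsilon$ by a suitable constant. □

The parameter $\varepsilon$ determines how quickly the algorithm adapts. We can learn it by treating its values as experts, as Learn-$\alpha$ does for the switching rate in [8].

**Theorem 3.** There is an online algorithm such that, for every stream and every comparator,
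$$\mathbb E\,L_T(\mathtt{alg})-\Phi\le O\Big(\sqrt{\Phi\,Q\log2k}\;\log^{3/2}(2+\Phi/Q)+Q\log2k\Big).$$

**Theorem 4.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $k\ge3$, $d\ge1$ and $0<\varepsilon\le\varepsilon_0$. Suppose an online algorithm satisfies $\mathbb E\,L_T(\mathtt{alg})\le(1+\varepsilon)\Phi+\beta Q$ for all $T$, all streams and all comparators. Then
$$\beta\ge c\,\min\{d,\log k\}/\varepsilon .$$

A regret bound $a\sqrt{\Phi Q}+a'Q$ gives $\beta\le a^2/(4\varepsilon)+a'$ for every $\varepsilon$. Letting $\varepsilon\to0$ shows that $a=\Omega(\sqrt{\log k})$ when $d\ge\log k$. Hence the leading term of Theorem 3 is optimal up to the factor $\log^{3/2}(2+\Phi/Q)$.

## 5 Performance Guarantees: Approximation Bounds

An efficient version of Algorithm 1 needs efficient forecasters and small sets $Y_t$.

**Lemma 3.** For all $\varepsilon,\delta\in(0,1/2]$ and every scale, there is an $(\varepsilon,\delta,\beta)$-forecaster with $\beta=(k/\delta)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Updating or evaluating it takes time polynomial in $d$, $1/\varepsilon$, $\log(k/\delta)$ and the number of examples so far.

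To keep $Y_t$ small in high dimension, we replace each point by its projection onto the span of a constant number of earlier points.

**Theorem 5.** Fix $\varepsilon\in(0,1]$. Given any $b$-approximate batch algorithm as a black box, there is an online algorithm such that, for every stream and every comparator,
$$\mathbb E\,L_T(\mathtt{alg})\le(1+\varepsilon)\,b\,\Phi+O_\varepsilon\big(b\,k^{O(\varepsilon^{-2}\log(2/\varepsilon))}\big)\,Q .$$
In round $t$, the time and the number and size of the batch calls are polynomial in $b,k,d$ and $t$.

In fixed dimension, the coefficient of $Q$ need not depend on $k$.

**Lemma 4.** For all $\varepsilon,\delta\in(0,1/2]$ and every scale, there is an $(\varepsilon,\delta,\beta)$-forecaster with $\beta=O_{\varepsilon,d}(\log(1/\delta))$. An update or an evaluation accesses one entry of a table.

**Theorem 6.** Fix $d$ and $\varepsilon\in(0,1]$. There is an online algorithm, taking time polynomial in $k$ and $t$ in round $t$, such that for every stream and every comparator,
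$$\mathbb E\,L_T(\mathtt{alg})\le(1+\varepsilon)\Phi+O_{\varepsilon,d}(Q).$$

*Proof.* For fixed $d$ and $\varepsilon$, with $k$ part of the input, $k$-means has a polynomial-time $(1+\varepsilon)$-approximation algorithm [11, 15]. Use it in the proof of Theorem 2, together with the forecasters of Lemma 4. The nets can be taken to have size $O_d(t^{2d})$. Since $\log k_n=O(d(n+1))$, we have $B=O_{\varepsilon,d}(1)$. □

**Corollary 1.** Let $\mathrm{OPT}_s$ be the least cost of a sequence of $k$-clusterings that replaces one of its centers at most $s$ times in total. Theorems 2, 3, 5 and 6 hold with $\Phi=\mathrm{OPT}_s$ and $Q=(k+2s)R^2$.

*Proof.* Each replacement adds at most $2R$ to the drift, and the proofs use only an upper bound on $P$. □

## A Further discussion

**Running time.** The algorithms of Theorems 2 and 3 take exponential time. Those of Theorems 5 and 6 take polynomial time, but the exponents grow rapidly as $\varepsilon$ decreases. These results establish what is achievable, and we do not propose the algorithms for practical use.

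**Remaining gaps.** For $d\ge\log k$, Theorems 2 and 4 differ by a factor $O(\log^3(2/\varepsilon))$. We also do not know whether the power of $k$ in Theorem 5 can be reduced to $\log k$.

## B Additional proofs

We begin with two lemmas. The first shows that truncating losses at $\rho$ preserves a lower bound on the optimal cost. It also limits the mass that reaches any one scale.

**Lemma 5.** Let $\mu$ be a finitely supported distribution on $\mathbb B$ with $\mathrm{OPT}(\mu)\ge V>0$, and define $\rho$ as in Algorithm 1. For $U\in\mathbb B^k$, let
$$M=\mathbb E_{y\sim\mu}\min\{L(y,U),\rho(y)^2\}.$$
Then (i) $M\ge V$, and (ii) $r_n^2\,\mu\{y:\rho(y)\ge r_n\}\le264\,k_nM$ for every $n$.

*Proof.* (i) Call a support point $y$ *truncated* if $\mathrm{dist}(y,U)>\rho(y)$. If no point is truncated, then $M\ge\mathrm{OPT}(\mu)\ge V$.

Otherwise, choose a truncated $y$ with the least $\rho(y)$. Distances are at most 2, so $\rho(y)<2$ and $r=2\rho(y)$ is a scale. By the maximality of $\rho(y)$, the ball of radius $r/8$ about $y$ has mass greater than $8V/r^2$.

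Every support point $y'$ in this ball has $\mathrm{dist}(y',U)>3r/8$. If $\rho(y')\le r/4$, then $y'$ would be truncated, contradicting the choice of $y$. Hence $\rho(y')\ge r/2$, and
$$M\ge\frac{8V}{r^2}\cdot\frac{9r^2}{64}\ge V.$$

(ii) Let $r=r_n$ and $S=\{y:\rho(y)\ge r\}$. The quantity defining $\rho$ is nondecreasing in the scale. So the ball of radius $r/8$ about any point of $S$ has mass at most $8V/r^2$. It follows that every ball of radius $r/16$ meets $S$ in mass at most $8V/r^2\le8M/r^2$.

Since $\mathbb B$ is covered by at most $(1+32/r)^d$ such balls, $r^2\mu(S)\le8(1+32/r)^dM$.

Alternatively, use the $k$ balls of radius $r/16$ about the centers in $U$. Every point of $S$ outside them has truncated loss at least $r^2/256$. Therefore $r^2\mu(S)\le(8k+256)M$. □

**Lemma 6.** Let $\varepsilon\le1/16$ and $a,a'\ge0$, with $|a'-a|\le\varepsilon a+3\varepsilon r$. Then
$$|\psi_r(a'^2)-\psi_r(a^2)|\le10\,\varepsilon r^2\,\mathbf 1[a>r/4].$$

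*Proof.* If $a\le r/4$, then $a'\le r/2$ and both values are 0. If $a\ge2r$, then $a'\ge r$ and both values are $3r^2/4$. Otherwise $|a'-a|\le5\varepsilon r$, and $a\mapsto\psi_r(a^2)$ is $2r$-Lipschitz. □

In proving Lemmas 2–4, we assume $\varepsilon\le1/16$ and establish (1) with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$. Dividing these parameters by an absolute constant gives the stated results.

### B.1 Proof of Lemma 1

Points with $G(y)>4$ satisfy (a) automatically, so we discard them. If none remain, return the single clustering $\{0\}$.

Otherwise, run Hedge [14] over the remaining points, maximizing gain. In iteration $i$, round its distribution $\mu_i$ to the empirical distribution $\tilde\mu_i$ of a multiset of size $O(b|Y_t|/\tau)$, so that $\|\mu_i-\tilde\mu_i\|_1\le\tau/(16b)$. Let $C_i$ be the batch algorithm's output on this multiset. The gains are
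$$a_i(y)=L(y,C_i)-b\kappa G(y)\in[-8b,4].$$

If $\mathbb E_{\tilde\mu_i}a_i\ge0$ in some iteration, then $b\cdot\mathrm{OPT}(\tilde\mu_i)\ge b\kappa G(\tilde\mu_i)$. This is case (b).

Otherwise $\mathbb E_{\mu_i}a_i\le\tau/2$ in every iteration. After $O(b^2\tau^{-2}\log(2|Y_t|))$ iterations, the average regret of Hedge is at most $\tau/2$. The average of $a_i(y)$ is then at most $\tau$ for every remaining $y$. This is case (a), with the list $(C_i)$. □

### B.2 Proof of Theorem 1

When $(y,\sigma)$ is given to scale $r=r_n$ in round $t$, define its *score* as
$$\sigma\big(g_n(y)-\psi_r(L)\big)-\varepsilon r^2\,\mathbf 1[L>r^2/16]-\delta_nr^2,\qquad L=L(y,U_t).$$
Each forecaster is compared with a subsequence of $(U_t)$, possibly with repetitions, and this subsequence has drift at most $P$. By (1), the sum of all scores is at most $B(k+P)$ in every realization.

For any scale $\rho$, a geometric sum gives
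$$\sum_{r_n\le\rho}r_n^2\,\mathbf 1[L>r_n^2/16]\le22\min\{L,\rho^2\}.\tag{2}$$

*Observations.* Let $G_t$ be the combined forecast at the end of Step 1. By (2), the scores in Step 3 sum to at least
$$G_t(y_t)-2\tau_t-(1+22\varepsilon)L(y_t,U_t).$$

*Probes.* Condition on the history before a probe is drawn, and let $M$ be as in Lemma 5 for $U=U_t$. Summing over the scales that receive $y$,
$$\sum\psi_{r_n}(L)\ge\min\{L,\rho(y)^2\}-\tau,\qquad\sum g_n(y)\le G(y)-2\tau+\sum\delta_nr_n^2 .$$
By (2) and Lemma 5(ii), the expected total score of the probe is at least
$$
\begin{aligned}
&(1-22\varepsilon)M-G(\mu)+\tau-2\sum_n\delta_nr_n^2\,\mu\{\rho\ge r_n\}\\
&\qquad\ge(1-1078\,\varepsilon)M-G(\mu)+\tau\;\ge\;\tau .
\end{aligned}
$$
The last step uses $M\ge V=\kappa G(\mu)$, from Lemma 5(i).

Let $v_t\le4t^2$ be the number of probes in round $t$. Adding the expected scores and using $\sum_t\tau_t\le2$ gives
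$$\mathbb E\sum_t\big(G_t(y_t)+\tau_tv_t\big)\le(1+22\varepsilon)\sum_tL(y_t,U_t)+B(k+P)+4 .$$

If a list is found in round $t$, the conditional expected loss is at most $b\kappa G_t(y_t)+\tau_t$. If not, the loss is at most $4=\tau_tv_t$. Since $b\kappa\ge1$ and $G_t\ge0$, the theorem follows. □

### B.3 Proof of Lemma 2

**Describing the comparator.** A *machine of precision* $\gamma\le1/8$ has $k$ registers, all initially off. A register that is on holds an anchor $z\in\mathbb B$ and a vector $v\in\mathbb R^{d+1}$. It *responds* to $x$ if $\|x-z\|\le3r$. Its estimate is then
$$\|x-z\|^2+\langle v,\varphi\rangle,\qquad\text{where }\varphi=(-2(x-z),\,r)\text{ and }\|\varphi\|^2\le37r^2 .$$

On each point $x$, the machine first executes a list of instructions. There are four instructions for each register:

- switch off;
- switch on, with $z=x$ and $v=0$;
- add $\gamma\varphi/37$ to $v$, if the register responds;
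- subtract $\gamma\varphi/37$ from $v$, if the register responds.

It then outputs $\psi_r$ of the least estimate, or $3r^2/4$ if no register responds.

Given the examples and the comparator, choose the instructions for register $j$ on each example as follows, where $u$ is the current position of center $j$.

1. If the center has traveled more than $r$ since the register was switched on, switch it off.
2. If the register is off and $\|x-u\|\le r$, switch it on.
3. While it responds with an estimate that differs from $\|x-u\|^2$ by more than $\gamma r^2$, correct $v$: add if the estimate is too low, and subtract if it is too high.

We count these instructions. The vector $v^*=(u-z,\|u-z\|^2/r)$ gives the exact estimate $\|x-u\|^2$. Each correction therefore reduces $\|v-v^*\|^2$ by at least
$$\frac{2\gamma^2r^2}{37}-\frac{\gamma^2r^2}{37}=\frac{\gamma^2r^2}{37}.$$

While the register stays on, $\|u-z\|\le2r$. During this period $v^*$ starts with norm at most $2r$ and travels at most $5r$. Thus $\|v-v^*\|\le7r$ throughout, and the motion raises its square by at most $70r^2$ in total. So there are $O(\gamma^{-2})$ corrections per period. There are at most $k+P/r$ periods over all registers, and the total number of instructions is
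$$O\big((k+P/r)\,\gamma^{-2}\big).\tag{3}$$

After these instructions, a register that does not respond has $\|x-u\|>r$. Hence the output is within $\gamma r^2$ of $\psi_r(L(x,U))$. If the example is not far, some estimate is at most $r^2/16+r^2/8<r^2/4$. In that case both the output and $\psi_r(L(x,U))$ are exactly 0.

**Learning the description.** Let $\gamma_i=2^{-3-i}$ for $0\le i\le I$, where $I$ is the first index with $\gamma_I\le\varepsilon$. Put $\varepsilon'=\varepsilon/(I+1)$ and $\alpha=\varepsilon'\delta$.

An *expert of level $i$* is a sequence of instruction lists, one per example, for two machines of precisions $\gamma_i$ and $\gamma_{i-1}$. Its prediction $h$ is the first output minus the second, clipped to $[-8\gamma_ir^2,8\gamma_ir^2]$. At level 0, the second output is taken to be 0.

Under the prior, the lists are independent. A list stops with probability $1-\alpha$, and otherwise continues with a uniform choice among the $8k$ instructions. We force a stop at a length $O(k/\gamma_i^2)$ that exceeds the length of any list chosen above. This makes all computations finite.

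The forecast $\bar h(x)$ of level $i$ is the weighted mean of the predictions that the experts would make if $x$ were the next point. After example $(x,\sigma)$, each weight is multiplied by $1-\eta_i\sigma h$, where
$$\eta_i=\frac{\varepsilon'}{64\gamma_i^2r^2},\qquad\text{so that }\eta_i|h|\le\tfrac14 .$$
The total weight is multiplied by $1-\eta_i\sigma\bar h\le e^{-\eta_i\sigma\bar h}$. Also $\ln(1-w)\ge-w-w^2$ for $|w|\le1/2$. For an expert whose first $N$ lists have prior probability $\pi$, it follows that
$$\sum\sigma(\bar h-h)\le\eta_i\sum h^2+\frac{\ln(1/\pi)}{\eta_i},$$
where the sums run over the examples.

Apply this to the expert that follows the instructions chosen above. Its predictions are never clipped, and they vanish on examples that are not far. So the first term is at most $\varepsilon'r^2N_{\rm far}$. By (3),
$$\ln(1/\pi)\le O\big((k+P/r)\gamma_i^{-2}\big)\ln(8k/\alpha)+2\alpha N .$$

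Let $g$ be the sum of the forecasts of all levels. The predictions of the chosen experts telescope to the output at precision $\gamma_I$, whose total error is at most $\varepsilon r^2N_{\rm far}$. Since $\sum_i\gamma_i^2=O(1)$, the left side of (1) is at most
$$2\varepsilon r^2N_{\rm far}+O(\delta r^2N)+O\Big(\frac{(I+1)^2}{\varepsilon}\ln\frac{8k}{\alpha}\Big)\,r(kr+P).$$
As $r\le2$ and $I=O(\log(1/\varepsilon))$, the lemma follows. □

### B.4 Proof of Theorem 3

We use the multi-rate Prod algorithm of [16]. Expert $i\ge1$ is the algorithm of Theorem 2 with parameter $\varepsilon_i=2^{-i}$. It has initial weight $w_i=\varepsilon_i$. It joins in round $2^{i-1}$, after being run on the earlier points.

In each round, follow a present expert chosen with probability proportional to $\varepsilon_iw_i$. Let $\ell_{i,t}\in[0,1]$ be the loss of expert $i$ divided by 4. Let $\hat\ell_t$ be the mean of these values under our choice, and put $z_{i,t}=\hat\ell_t-\ell_{i,t}$. Multiply the weight of each present expert by $1+\varepsilon_iz_{i,t}$.

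This update preserves the total weight of all experts, which is 1. Summing over the rounds in which expert $i$ is present, we obtain
$$\sum_tz_{i,t}\le\frac{\ln(1/\varepsilon_i)}{\varepsilon_i}+\varepsilon_i\sum_tz_{i,t}^2 .$$
Here $z_{i,t}^2\le|z_{i,t}|\le z_{i,t}+2\ell_{i,t}$, and the rounds before the expert joins cost $O(1/\varepsilon_i)$. By Theorem 2, simultaneously for all $\varepsilon\in(0,1]$,
$$\mathbb E\,L_T(\mathtt{alg})-\Phi\le O\big(\varepsilon\Phi+\varepsilon^{-1}\log^2(2/\varepsilon)\log(2k/\varepsilon)\,Q\big).$$

Let $\lambda=\log(2+\Phi/Q)$ and take $\varepsilon=\min\{1,\sqrt{\lambda^3Q\log(2k)/\Phi}\}$. Then $\log(2/\varepsilon)=O(\lambda)$, which gives the claim when $\varepsilon<1$. When $\varepsilon=1$, the bound is $O(\Phi+Q\log2k)$, and $\Phi\le\sqrt{\lambda^3\Phi Q\log2k}$. □

### B.5 Proof of Theorem 4

We use pairs of nearby points, as in [2]. Let $m=\min\{\lfloor(k+1)/2\rfloor,\,4^d-1\}\ge2$ and $a=1/32$. By a volume argument, the ball of radius $1/2$ contains points $z_0,\dots,z_m$ at mutual distances at least $1/8$.

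For $1\le i\le m$, form a *light pair* consisting of $z_i$ and a point at distance $a$ from it. Place $k+1-2m$ distinct *heavy* points within distance $a$ of $z_0$. Draw the stream i.i.d. from these $k+1$ points, giving each light point the same probability $p$.

Serving two points of probabilities $w,w'$ at distance $D$ by one center costs at least $D^2ww'/(w+w')$. We make the heavy probabilities large enough relative to $p$ that this is at least $pa^2/2$ for every two support points. Any $k$ centers must serve two support points together. So the algorithm's expected loss is at least $a^2/(4m)$ times the expected number of light arrivals.

Let $\theta\in(0,1/2]$ be chosen below, and put $\Lambda=\max\{3,(\ln m)/9\}$. Divide the stream into phases of $n=\lceil m\Lambda/\theta^2\rceil$ light arrivals, and let $\lambda=n/m$. In each phase, the comparator serves the least frequent pair from its midpoint and places a center on every other support point. If that pair occurs $X$ times, the phase costs $a^2X/4$. The drift between consecutive phases is at most 3.

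We use the following reverse Chernoff bound [25]. If a binomial variable has mean $\lambda$ and success probability at most $1/2$, and if $\theta\le1/2$ and $\theta^2\lambda\ge3$, then it is at most $(1-\theta)\lambda$ with probability at least $e^{-9\theta^2\lambda}$.

Here $\Lambda\le\theta^2\lambda\le\Lambda+1$, so this probability is at least $e^{-36}/m$ for each pair. Multinomial counts are negatively associated [23]. Therefore
$$\Pr[X>(1-\theta)\lambda]\le(1-e^{-36}/m)^m\le1-c_0$$
for an absolute constant $c_0>0$. Since $X\le\lambda$ always, $\mathbb EX\le(1-c_0\theta)\lambda$.

The identities of the light arrivals are independent of their number. Take expectations in the assumed guarantee, divide by the expected number of phases, and let $T\to\infty$. The incomplete last phase and the term $\beta k$ become negligible, leaving
$$\frac{a^2\lambda}4\le(1+\varepsilon)(1-c_0\theta)\frac{a^2\lambda}4+3\beta .$$

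Set $\theta=2\varepsilon/c_0$ and $\varepsilon_0=c_0/4$. Then $\beta\ge a^2\varepsilon\lambda/12=\Omega(\varepsilon^{-1}\log m)$. Finally, $\log m=\Omega(\min\{d,\log k\})$. □

### B.6 Proof of Lemma 3

Let $\Pi$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. Independently, let $\xi\sim N(0,s^2I_m)$, where $s=\varepsilon r/\sqrt m$. By the standard $\chi^2$ tail bound, we can take $m=O(\varepsilon^{-2}\log(k/\delta))$ so that the following holds for any $k$ fixed vectors. With probability at least $1-\delta$, the matrix $\Pi$ preserves all their norms within a factor $1\pm\varepsilon$, and $\|\xi\|\le(1+\varepsilon)\varepsilon r$.

Consider the Hilbert space of square-integrable functions of $(\Pi,z)$, under the law of $\Pi$ and Lebesgue measure on $z\in\mathbb R^m$. Let $\varphi_x(\Pi,z)$ be the density of $\xi$ at $z-\Pi x$, and let
$$w_U(\Pi,z)=\psi_r\big(L(z,\Pi U)\big)-\tfrac34r^2 .$$
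Then
$$\tfrac34r^2+\langle w_U,\varphi_x\rangle=\mathbb E\,\psi_r\big(L(\Pi x+\xi,\Pi U)\big).\tag{4}$$
Gaussian integration gives the explicit kernel
$$\langle\varphi_x,\varphi_y\rangle=X^2\Big(1+\frac{\|x-y\|^2}{2\varepsilon^2r^2}\Big)^{-m/2},\qquad X^2=(4\pi s^2)^{-m/2}.$$

For each $\Pi$, the function $w_U$ is bounded by $r^2$ and supported on $k$ balls of radius $r$. Hence $\|w_U\|\le Z$, where
$$Z^2=kr^4(2\pi er^2/m)^{m/2},\qquad X^2Z^2=kr^4\big(e/(2\varepsilon^2)\big)^{m/2}.$$

The forecaster holds a vector $w$, initially 0, and sets $g(x)=\frac34r^2+\langle w,\varphi_x\rangle$. On $(x,\sigma)$, it replaces $w$ by the projection of $w-\eta\sigma\varphi_x$ onto the ball of radius $Z$, where $\eta=\delta r^2/X^2$. The vector $w$ is a linear combination of the features of past examples, so all computations use only the kernel.

For the analysis, keep a lazy copy $U'$ of the comparator. Reset it to the current comparator whenever the drift since the last reset exceeds $\varepsilon r$. This divides the examples into at most $1+P/(\varepsilon r)$ stretches on which $U'$ is constant.

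Expanding $\|w-w_{U'}\|^2$ and telescoping, as in [27], shows that a stretch of $N'$ examples satisfies
$$\sum\sigma\langle w-w_{U'},\varphi_x\rangle\le\frac{2Z^2}{\eta}+\frac{\eta X^2N'}2 .$$

With probability at least $1-\delta$, the distances $a=\mathrm{dist}(x,U)$ and $a'=\mathrm{dist}(\Pi x+\xi,\Pi U')$ satisfy the hypothesis of Lemma 6. So the quantity (4) for $U'$ is within $10\varepsilon r^2\mathbf 1[\text{far}]+\delta r^2$ of $\psi_r(L(x,U))$. The left side of (1) is therefore at most
$$10\varepsilon r^2N_{\rm far}+2\delta r^2N+\Big(1+\frac P{\varepsilon r}\Big)\frac{2kr^2}{\delta}\Big(\frac e{2\varepsilon^2}\Big)^{m/2},$$
which has the claimed form. □

### B.7 Proof of Theorem 5

**Proxies.** Let $q=\lceil\varepsilon^{-2}\rceil$. Let $F_t(\ell)$ be the union of the linear spans of all sets of at most $\ell$ points among $x_1,\dots,x_{t-1}$. It always contains 0.

At the start, draw $i$ uniformly from $\{0,\dots,q^2-1\}$ and fix $\ell=(3q)^i$. Let $p_t$ be a point of $F_t(\ell)$ nearest to $x_t$. It is an orthogonal projection of $x_t$, so both $p_t$ and $e_t=x_t-p_t$ have norm at most 1. Define
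$$\Delta_t=\|e_t\|^2-\mathrm{dist}\big(x_t,F_t(3q\ell)\big)^2\ge0 .$$
If $v\in F_t(2q\ell)$, the line $p_t+\mathbb Rv$ lies in $F_t(3q\ell)$. Minimizing the distance from $x_t$ along this line gives
$$|\langle e_t,v\rangle|\le\sqrt{\Delta_t}\,\|v\|.\tag{5}$$

Label each round by the index of a center of $U_t$ nearest to $x_t$. Write $u_t$ for that center and $h_t=\|x_t-u_t\|$. If $s<t$ are consecutive rounds with the same label, then
$$\mathrm{dist}(x_t,F_t(1))^2\le\|x_t-x_s\|^2\le3h_t^2+3h_s^2+6\|u_t-u_s\|.$$
In the first round of a label, the left side is at most 1. Moreover, the values of $\Delta_t$ telescope over the $q^2$ choices of $i$. With $S=\Phi+k+P$, we conclude that
$$\sum_t\|e_t\|^2\le6S,\qquad\mathbb E\sum_t\Delta_t\le6S/q^2.\tag{6}$$

**The algorithm.** Let $Y_t$ be the union of $\tau_t$-nets of the unit balls of the spans that form $F_t(\ell)$. It has size polynomial in $t$, because $\ell$ is bounded in terms of $\varepsilon$. Choose $y_t\in Y_t$ within $\tau_t$ of $p_t$.

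Modify the batch algorithm as follows. In each of its nonempty clusters, replace the center by the best mean of $q$ cluster points, with repetitions allowed. The mean of $q$ independent uniform points has expected cost $1+1/q$ times that of the centroid [22]. So the modified algorithm is $b(1+1/q)$-approximate. On inputs from $Y_t$, its centers lie in $F_t(q\ell)$.

Run Algorithm 1 with this batch algorithm and the forecasters of Lemma 3. Every step takes polynomial time. For some $c=O(\varepsilon^{-2}\log(1/\varepsilon))$,
$$B\le\sum_nr_n\big(k(n+1)^2/\varepsilon\big)^c=O_\varepsilon(k^c).$$
Given $i$, the sequences $Y_t$ and $y_t$ are fixed. Theorem 1 then gives
$$\mathbb E\sum_tL(p_t,C_t)\le b(1+O(\varepsilon))\,\mathbb E\sum_tL(p_t,U_t)+O\big(b(B+1)\big)Q.\tag{7}$$
Applying (5) to the difference between $p_t$ and its nearest center in $C_t$ gives
$$L(x_t,C_t)\le\|e_t\|^2+(1+\varepsilon)L(p_t,C_t)+\Delta_t/\varepsilon.\tag{8}$$

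**The comparator also pays for the residuals.** We claim that
$$\mathbb E\sum_t\big(\|e_t\|^2+L(p_t,U_t)\big)\le(1+O(\varepsilon))\Phi+O(q)\,Q.\tag{9}$$
We have $\|e_t\|^2+\|p_t-u_t\|^2=h_t^2+2\langle e_t,u_t-p_t\rangle$. So it suffices to bound $\mathbb E\sum_t\langle e_t,u_t-p_t\rangle$ by $O(\varepsilon\Phi+qQ)$.

Among the rounds with a given label, mark every $q$-th one. Choose the offset so that the marked rounds carry at most a $1/q$ fraction of that label's cost. At most $q$ rounds of each label have no earlier marked round of that label. These contribute at most $2qk$ in total.

The other rounds form blocks of at most $q$ rounds, each block following a marked round $s$ with the same label. For $t$ in such a block, write
$$u_t-p_t=(u_t-u_s)+(x_s-p_t)+(u_s-x_s).$$

The first terms contribute at most $qP$ in total, since $\|e_t\|\le1$.

For the second terms, (5) gives
$$\langle e_t,x_s-p_t\rangle\le\Delta_t/\varepsilon+4\varepsilon\big(h_s^2+\|u_s-u_t\|^2+h_t^2+\|e_t\|^2\big).$$
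By (6) and the choice of the marks, their expected total is $O(\varepsilon S+qP)$.

The third terms of a block sum to $\langle E,u_s-x_s\rangle\le\varepsilon\|E\|^2+h_s^2/\varepsilon$, where $E$ is the sum of the block's residuals. The terms $h_s^2/\varepsilon$ total at most $\Phi/(q\varepsilon)\le\varepsilon\Phi$. For $t'<t$ we have $e_{t'}\in F_t(\ell+1)$, so (5) gives
$$2\langle e_t,e_{t'}\rangle\le q\Delta_t+\|e_{t'}\|^2/q .$$
Hence $\|E\|^2\le2\sum\|e_t\|^2+q^2\sum\Delta_t$, with sums over the block. By (6), the expected total of $\|E\|^2$ over all blocks is at most $18S$. This proves (9).

Combining (6)–(9), and using $b\ge1$,
$$\mathbb E\,L_T(\mathtt{alg})\le b(1+O(\varepsilon))\Phi+O\big(b(B+q)\big)Q .$$
Dividing $\varepsilon$ by a constant completes the proof. □

### B.8 Proof of Lemma 4

Partition $\mathbb R^d$ into congruent cubes of diameter $\varepsilon r$. Each cube holds a number $z\in[\delta,1]$, initially 1, and $g=\frac34r^2z$ on that cube. On $(x,\sigma)$, the cube containing $x$ multiplies its number by $1-\varepsilon\sigma$ and clips it to $[\delta,1]$. Only visited cubes are stored.

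For the analysis, keep a lazy copy of each comparator center, and reset it when it is more than $\varepsilon r$ from the true center. There are at most $P/(\varepsilon r)$ resets in all. Let $U'$ be the lazy centers. Give a cube with midpoint $y$ the target
$$a=\max\Big\{\delta,\ \frac{\psi_r(L(y,U'))}{3r^2/4}\Big\}.$$
By Lemma 6, for $x$ in the cube, $\frac34r^2a$ is within $10\varepsilon r^2\mathbf 1[\text{far}]+\delta r^2$ of $\psi_r(L(x,U))$. Also $a=\delta$ unless the example is far.

The potential of a cube is
$$D=z-a+a\ln(a/z)\in[0,\,1+\ln(1/\delta)].$$
It is convex in $z$ and minimized at $z=a\in[\delta,1]$, so clipping cannot increase it. An update therefore changes $D$ by at most
$$-\varepsilon\sigma z-a\ln(1-\varepsilon\sigma)\le-\varepsilon\sigma(z-a)+\varepsilon^2a .$$

Initially only $O_{\varepsilon,d}(k)$ cubes have $D>0$, and each reset changes $O_{\varepsilon,d}(1)$ targets. Telescoping the total potential gives
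$$\sum\sigma(z-a)\le\varepsilon N_{\rm far}+\delta N+O_{\varepsilon,d}\big(\log(1/\delta)\big)\,(k+P/r).$$
Multiplying by $3r^2/4$ and adding the error of the targets gives (1). □
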